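# One Bit per Neuron: Path Products, Signs, and Universality in Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The products of the weights along the paths of a Leaky-ReLU network nearly determine it: Snyder and Vishwanath showed that at most $2^n$ classifiers with $n$ neurons share a path vector. This paper asks what those classifiers can compute when the path vector is drawn at random and never trained. Flipping the signs of neurons in a Gaussian network changes no path product and no weight magnitude. We show that such flips suffice to approximate any given Lipschitz-stable network of width $q$ and depth $L$, once the input carries a polynomially large constant coordinate. The random network needs width $O(q^{3/2})$ and $O(q^2L\ell)$ neurons, where $\ell\le\sqrt q$ is logarithmic in the size and precision. This number of neurons is optimal up to a constant factor. Consequently, the classifiers sharing a typical deep path vector have VC dimension $\Theta(n)$. Finally, on $f$ inputs, width of order $f^{3/2}$ is shown to be the threshold at which signs can prevent rank collapse.

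## I. INTRODUCTION

The output of a Leaky-ReLU network is a sum over paths. Snyder and Vishwanath [1] use this to write the network as a linear classifier $\langle\Lambda(w),\phi(x,w)\rangle$. Here $\Lambda(w)$ lists the products of the weights along the paths, and the embedding $\phi$ records the input and the state of each neuron. Unlike a support vector machine, a network learns its embedding. Theorem 2 of [1] limits this freedom: once $\Lambda(w)$ is fixed, only one sign per neuron remains to be chosen.

That theorem counts the remaining classifiers but does not describe them. We therefore ask: *if the path vector is frozen at random initialization, what can the network still learn?*

There are reasons to expect very little. No weight can grow, shrink or be deleted. With a positive leak, no neuron can be silenced. Each sign acts on an entire row and column of random weights at once. Nevertheless, the signs turn out to be as useful, up to a constant factor, as any $n$ bits could be.

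The contributions of the paper are the following.

1. We prove that a random path vector is, with high probability, also the path vector of a close approximation to any prescribed stable network (Theorem 1). The number of neurons is proportional to the number of bits needed to write down the target.
2. We prove that the classifiers sharing a deep random path vector have VC dimension $\Theta(n)$ (Theorem 2). The $n$ bits counted in [1] are thus real statistical capacity.
3. We locate, up to a constant factor, the width at which signs can keep a deep random network well conditioned (Theorem 3).
4. As a tool, we prove a subset-sum theorem for random rank-one matrices in which the number of summands is nearly linear in the dimension (Lemma 2).

## II. RELATED WORK

The closest work is the skeleton theorem of [1]. The fact that path products and weight signs together determine a network also underlies path-space optimization [2] and identifiability results [3]. Hanin and Nica [4] use sign symmetry to replace the activation pattern at one input by independent random masks. We use the same correspondence, but choose the masks.

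Theorem 1 belongs with the strong lottery ticket theorems. Pruning individual weights of a random network approximates any target with polynomial overhead [5], and in fact with logarithmic overhead [6], [7]. Those results use one bit per *weight*. With one bit per *unit*, less is known. Pruning the neurons of a single hidden layer is no stronger than random features [5], and structured pruning of deep convolutional networks is known to succeed with polynomial overhead [8]. Universality also holds when a real scale and shift are tuned at every neuron [9]. Flipping individual weights has been studied experimentally [10].

All of these operations change the path products. To our knowledge, no earlier theorem gives universality at a fixed path vector, or reaches the optimal number of neurons in a dense random network with one bit per neuron.

The use of random subset sums follows [6], which rests on Lueker's one-dimensional theorem [11]. In higher dimensions, sharp results exist for independent Gaussian coordinates and target zero [12]. The bounds we know for general targets, such as [8], [13], need a number of summands at least quadratic in the dimension. We start from the Fourier method of discrepancy theory [14], and replace its local limit estimate by a Remez inequality [15].

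The proof of Theorem 2 uses bit extraction as in [16]. The negative half of Theorem 3 is a large-deviation version of the classical computation of Gaussian Lyapunov exponents [17].

## III. ON NETWORKS THAT SHARE A PATH VECTOR

### A. Notation and Setting

Fix $\beta\in[0,1)$ and let $\rho(z)=\max(z,\beta z)$. The letters $c,C$ denote positive constants that depend only on $\beta$ and may change between uses. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

As in [1], a network has $f$ inputs, $d$ hidden layers of width $\Omega$, a total of $n=d\Omega$ neurons, and no biases:
$$\mathcal N_w(x)=A^{(d)}\rho\big(A^{(d-1)}\cdots\rho(A^{(0)}x)\cdots\big).$$
Our object of study is the class
$$\mathcal H(w)=\{\operatorname{sign}\circ\,\mathcal N_{w'}:\Lambda(w')=\Lambda(w)\}.$$
By [1, Theorem 2], $|\mathcal H(w)|\le2^n$.

### B. Signs as a Choice of Slopes

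For $\tau\in\{\pm1\}^n$, obtain $w^\tau$ by multiplying all weights entering and leaving neuron $i$ by $\tau_i$, for every $i$. A path through a neuron meets its sign twice, so $\Lambda(w^\tau)=\Lambda(w)$. The function $\mathcal N_{w^\tau}$ can be computed with the original weights:
$$h^0=x,\qquad z^t=A^{(t-1)}h^{t-1},\qquad h^t_i=\tau_i\,\rho(\tau_iz^t_i),\qquad \mathcal N_{w^\tau}(x)=A^{(d)}h^d. \tag{1}$$

If $z_i^t\ne0$, then $h_i^t=\sigma_iz_i^t$. The *slope* $\sigma_i$ is $1$ when $\tau_i=\operatorname{sign}z_i^t$, and $\beta$ otherwise. Working upward through the layers, we can therefore prescribe every slope at one input, as long as no pre-activation vanishes. This explains why $2^n$ counts both sign choices and activation patterns, an agreement remarked on in a footnote of [1].

### C. Assumptions

**Assumption 1 (Gaussian weights).** The entries of $w$ are independent standard Gaussians.

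**Assumption 2 (Stable target).** The target $T:\mathbb R^{f-1}\to\mathbb R$, where $f-1\le q$, is the first coordinate of $T_L\circ\dots\circ T_1$. Each block maps into $\mathbb R^q$ and has the form
$$T_j(v)=U_j\bar v+V_j\,\rho(W_j\bar v),\qquad \bar v=(1,v),\quad V_j\in\mathbb R^{q\times q}.$$
For some $K\ge1$, all these matrices have Frobenius norm at most $K$, and every composition of consecutive blocks is $K$-Lipschitz.

### D. Scope of the Assumptions

Rescaling a layer only rescales the output, so Assumption 1 covers the usual Gaussian initializations. Assumption 2 covers feedforward and residual networks with biases. Their units may be ReLUs or absolute values, since both are linear combinations of $z$ and $\rho(z)$.

Every such network satisfies Assumption 2 for some $K$, and only $\ln K$ enters our bounds. A feedforward network whose weight matrices and biases have norm at most one has $K=O(\sqrt q)$.

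## IV. EXPRESSIVITY BOUNDS

A network without biases needs a constant input coordinate to imitate a target with biases. We denote its value by $R$. All proofs are in the Appendix.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon,\delta\in(0,\frac12]$, and put $\ell=\ln\frac{Kn}{\varepsilon\delta}$ and $R=(n/\delta)^7$. If*
$$\Omega\ge C\,(q^{3/2}+\ell^3),\qquad d\ge C\,L\sqrt q\;\ell,$$
*then with probability at least $1-\delta$ there are $\tau\in\{\pm1\}^n$ and $\lambda>0$ such that*
$$\sup_{\|x\|\le1}\big|\lambda\,\mathcal N_{w^\tau}(R,x)-T(x)\big|\le\varepsilon .$$

The factor $\lambda$ does not affect classification. Some member of $\mathcal H(w)$ therefore agrees with $\operatorname{sign}T$ at every point of the ball where $|T|>\varepsilon$. When $\ell=O(\sqrt q)$, the theorem needs $n=O(q^2L\ell)$ neurons. This is a constant number of neurons per bit of a target with about $q^2L$ parameters of $\ell$ bits each.

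The next result shows that this count cannot be improved, and that the exponent in the bound of [1] has the right order for typical deep networks.

**Theorem 2.**

*(a) Let $B\ge1$, $q\ge12$ and $L\ge10B$ be integers, and let $K=(qL2^B)^C$. Suppose a random network with $n$ neurons and $f=5$, with any weight distribution and any fixed $R$, satisfies the conclusion of Theorem 1 with $\varepsilon=\frac18$ and $\delta=\frac12$ for each target obeying Assumption 2. Then $n\ge c\,q^2LB$.*

*(b) Under Assumption 1, let $f\ge5$, $n\ge2$, $\Omega\ge C\ln^3n$ and $d\ge C\,\Omega^{1/3}\ln^2n$. With probability at least $1-2/n$,*
$$c\,n\le\operatorname{VCdim}\mathcal H(w)\le n.$$

For $\ln(qL)\le B\le\sqrt q$, Theorem 1 applies with $\ell$ of order $B$. Part (a) then matches it up to a constant factor.

The proof of Theorem 1 keeps almost every neuron on one linear piece of $\rho$ over the whole input ball. Each layer then holds a random linear encoding of about $2q$ numbers. Two things must be arranged:

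1. The encoding must stay well conditioned, although it passes through a long product of random matrices.
2. A few neurons must receive the pre-activations of the target to high precision.

For the first task, we measure the Gram matrix $G$ of the encoding by
$$\Phi(G)=\operatorname{tr}G+\operatorname{tr}G^{-1}.$$
A small group of neurons can drive $\Phi$ down greedily, whatever a still smaller group does.

**Lemma 1 (Steering).** *There are constants $0<\theta<\eta<\frac1{10}$ with the following property. Let $N\ge Cp^{3/2}$ and $\kappa=\theta/(40\sqrt p)$. Let $G$ be positive definite of size $p'\le p$, and let $g_1,\dots,g_N\in\mathbb R^{p'}$ be independent standard Gaussians. Fix disjoint sets $I_1,I_2\subset[N]$ of sizes $\lfloor\eta N\rfloor$ and $\lfloor\theta N\rfloor$.*

*Put $\Delta=G-G^{-1}$. Set $\sigma_i=\beta$ if $i\in I_1$ and $g_i^\top\Delta g_i>\operatorname{tr}\Delta$, and set $\sigma_i=1$ for all other $i\notin I_2$. Let $Z=\sum_i\sigma_i^2$ and $S=Z^{-1}\sum_i\sigma_i^2g_ig_i^\top$. Then there is an event $\mathcal G$ of probability at least $1-e^{-cN}$ such that*
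$$\mathbb E\Big[\mathbf 1_{\mathcal G}\max_{\sigma_{I_2}\in\{\beta,1\}^{I_2}}\Phi(G^{1/2}SG^{1/2})\Big]\le(1-10\kappa)\,\Phi(G)+\sqrt p .$$

The slopes on $I_2$ are left for the second task. Changing one of them adds a random rank-one matrix to the linear forms seen by the next layer.

**Lemma 2 (Subset sums).** *Let $b_i\in\mathbb R^k$ and $g_i\in\mathbb R^p$, $i\in[N]$, be independent standard Gaussians. Let $u\ge kp$, $0<\zeta\le\frac12$ and $N\ge Cu\ln(N/\zeta)$. With probability at least $1-Ce^{-u}$, every $Y\in\mathbb R^{k\times p}$ with $\|Y\|_F\le\sqrt{Nu}$ satisfies*
$$\min_{s\in\{\pm1\}^N}\Big\|\sum_is_ib_ig_i^\top-Y\Big\|_F\le\zeta .$$

Table I shows how the layers are spent. The three costs balance at width $q^{3/2}$.

**TABLE I. Layers Used per Block of the Target**

| Stage | Tool | Order of the number of layers |
|---|---|---|
| Evaluate $q$ neurons, $\lceil\sqrt q/\ell\rceil$ at a time | Lemma 2 | $\sqrt q\,\ell$ |
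| Recombine them linearly | Lemma 1 | $\sqrt q\,\ell$ |
| Erase the previous values | Lemma 1 | $\sqrt q\,\ell$ |

The exponent $3/2$ is forced by the first task. Let $\mathcal J^\tau(x)=D_dA^{(d-1)}\cdots D_1A^{(0)}$ be the Jacobian of $h^d$, where $D_t$ is the diagonal matrix of slopes at $x$. Either slope may be used at a zero pre-activation. Let $\operatorname{cond}$ denote the ratio of the first to the $f$-th singular value, taken to be infinite if the rank is below $f$.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) If $\Omega\ge Cf^{3/2}$ and $x\ne0$, then with probability at least $1-\delta-de^{-c\Omega}$ some $\tau$ has $\operatorname{cond}\mathcal J^\tau(x)\le Cf/\delta$.*

*(b) If $\Omega\le cf^{3/2}$, then with probability at least $1-2^{-n}$ every $\tau$ and every $x$ have $\operatorname{cond}\mathcal J^\tau(x)\ge\exp(c\,df/\Omega)$.*

### A. On Limitations and Further Research

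The probability in Theorem 1 refers to one target at a time. Under any prior on targets, a typical path vector therefore serves most of them, but we do not prove that it serves all at once.

The large constant coordinate confines the inputs to a narrow cone. We do not know the cost of approximation on the whole sphere. Theorems 2(b) and 3 carry no hypothesis of this kind.

Optimality refers to the number of neurons, which is the number of free bits. The random network has many more frozen weights than the target has parameters. Theorem 3 concerns conditioning, and does not rule out narrower approximations of a scalar function. Finally, the steering rule is explicit, but Lemma 2 gives no efficient algorithm.

## V. CONCLUSION

The path vector determines a network up to one bit per neuron. In a deep random network, those bits are enough to encode another network at the information-theoretically optimal rate. The freedom to choose the embedding, which separates a network from a support vector machine, can thus carry the whole of a learned function.

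## APPENDIX

### A. Background

Besides Bernstein's inequality for subexponential variables, we use three standard results.

**(F1)** [18] With probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$.

**(F2)** For independent random vectors $V_i$ in a Euclidean space, symmetrization and contraction [19, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{\|U\|\le1}\Big|\sum_i\big(|\langle V_i,U\rangle|-\mathbb E|\langle V_i,U\rangle|\big)\Big|^2\le16\sum_i\mathbb E\|V_i\|^2 .$$

**(F3)** [15, Lemma 1] Let $\varphi$ be entire, with $|\varphi(0)|\ge1$ and $M=\max_{|z|\le4}|\varphi(z)|$. For every $E\subset[0,1]$ of positive measure,
$$\sup_{[0,1]}|\varphi|\le(C/|E|)^{\log_2M}\sup_E|\varphi| .$$

### B. Lemma 1: Steering the Gram Matrix

Put $E=S-I=Z^{-1}\sum_i\sigma_i^2(g_ig_i^\top-I)$, and note that $N/2\le Z\le N$. By (F1), the indices outside $I_1\cup I_2$ ensure $S\succeq I/2$ for all $\sigma_{I_2}$, except with probability $e^{-cN}$. Since $S^{-1}=I-E+ES^{-1}E$, we then have
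$$\Phi(G^{1/2}SG^{1/2})\le\Phi(G)+\langle\Delta,E\rangle+2\|EG^{-1/2}\|_F^2. \tag{2}$$

*The linear term.* The variables $\xi_i=g_i^\top\Delta g_i-\operatorname{tr}\Delta$ are centered. They have variance $2\|\Delta\|_F^2$, fourth moment at most $60\|\Delta\|_F^4$, and subexponential norm at most $C\|\Delta\|_F$. Hölder's inequality gives $\mathbb E\xi_i^+=\frac12\mathbb E|\xi_i|\ge0.18\|\Delta\|_F$. For every $\sigma_{I_2}$,
$$Z\langle\Delta,E\rangle\le\sum_i\xi_i-(1-\beta^2)\sum_{i\in I_1}\xi_i^++\sum_{i\in I_2}|\xi_i| .$$
Take $\theta=(1-\beta^2)\eta/20$. For large $N$, the right side has mean at most $-2\theta N\|\Delta\|_F$. By Bernstein's inequality, except with probability $e^{-cN}$,
$$\langle\Delta,E\rangle\le-\theta\|\Delta\|_F\quad\text{for all }\sigma_{I_2}.$$
Let $\mathcal G$ be the event that both this bound and $S\succeq I/2$ hold.

*The quadratic term.* Let $V_i=(g_ig_i^\top-I)G^{-1/2}$. Then $\mathbb E\|V_i\|_F^2=(p'+1)\operatorname{tr}G^{-1}$, and $\mathbb E\langle V_i,U\rangle^2\le2\|G^{-1}\|$ whenever $\|U\|_F\le1$. For every $\sigma_{I_2}$,
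$$Z\|EG^{-1/2}\|_F\le\Big\|\sum_iV_i\Big\|_F+\sup_{\|U\|_F\le1}\sum_{i\in I_1\cup I_2}|\langle V_i,U\rangle| .$$
For fixed $U$, the last sum has mean at most $2\eta N\sqrt{2\|G^{-1}\|}$. Hence (F2) yields
$$\mathbb E\max_{\sigma_{I_2}}\|EG^{-1/2}\|_F^2\le96\eta^2\|G^{-1}\|+\frac{Cp}N\Phi(G).$$

*Conclusion.* Choose $\eta$ so small that $192\eta^2\le\theta/2$. Diagonalizing $G$ shows that $\|G^{-1}\|\le\|\Delta\|_F+1$ and $\|\Delta\|_F\le\Phi(G)\le\sqrt p\,\|\Delta\|_F+2p$. By (2), the expectation in the lemma is at most
$$\Phi(G)-\frac\theta2\|\Delta\|_F+\frac\theta2+\frac{Cp}N\Phi(G)\le\Big(1-\frac{\theta}{2\sqrt p}+\frac{Cp}N\Big)\Phi(G)+\sqrt p .$$
The claim follows when $N/p^{3/2}$ exceeds a large enough constant. ∎

### C. Lemma 2: Rank-One Subset Sums

Write $X_i=b_ig_i^\top$, viewed as a vector of dimension $D=kp\le u\le N$. We begin with two estimates.

First, let $|s_i|\le1$ be coefficients that may depend on the $g_i$ but not on the $b_i$. Given the $g_i$, the rows of $\sum s_iX_i$ are independent Gaussians with covariance at most $\sum g_ig_i^\top$. By (F1) and the $\chi^2$ tail bound,
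$$\Pr\Big[\Big\|\sum_is_iX_i\Big\|_F>C\sqrt{Nu}\Big]\le3e^{-u}. \tag{3}$$

Second, for $\omega\in\mathbb R^{k\times p}$, the variable $\langle\omega,X_i\rangle$ is conditionally Gaussian with variance $\|\omega g_i\|^2$. By the Paley–Zygmund inequality, this variance is at least $\|\omega\|_F^2/2$ with probability at least $1/12$. A centered Gaussian $\xi$ of variance $v$ has $\mathbb E\cos^2\xi=(1+e^{-2v})/2$. Therefore
$$\mathbb E|\cos\langle\omega,X_i\rangle|\le\exp\big(-c\min(1,\|\omega\|_F^2)\big). \tag{4}$$

Split $[N]$ into two nearly equal halves and consider one of them. Given the $X_i$, let $\mu$ be the law of $\sum s_iX_i$ over this half, with uniform random signs. Its Fourier transform is $\hat\mu(\omega)=\prod_i\cos\langle\omega,X_i\rangle$.

Let $\chi$ be the product of $D$ triangular densities on $[-a,a]$, where $a=\zeta/(2\sqrt D)$. It is supported in the ball of radius $\zeta/2$, and it satisfies $0\le\hat\chi\le1$ and $(2\pi)^{-D}\int\hat\chi=a^{-D}$. Define the entire function
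$$F(y)=(2\pi)^{-D}\int_{\|\omega\|_F\le1}e^{i\langle\omega,y\rangle}\hat\mu(\omega)\hat\chi(\omega)\,d\omega .$$
Let $r$ be a large constant multiple of $\sqrt{Nu}$. By Markov's inequality, the following three statements hold except with probability $Ce^{-u}$.

1. *On $\mathbb R^D$ we have $|\mu*\chi-F|\le e^{-cN}$.* By (4), the integral of $(2\pi)^{-D}|\hat\mu|\hat\chi$ over the omitted frequencies has mean at most $a^{-D}e^{-cN}$. The hypothesis on $N$ absorbs the factor $a^{-D}e^u$.

2. *If $\|\operatorname{Im}y\|_F\le16r$, then $|F(y)|\le N^{-D/2}e^{Cu}$.* By (4), the supremum of $|F|$ on this set has mean at most
$$\int e^{-cN\|\omega\|_F^2+16r\|\omega\|_F}\,d\omega\le e^{Cr^2/N}(C/N)^{D/2}.$$

3. *The density $\mu*\chi$ has mass at least $\frac12$ on the ball of radius $r$ about the origin.* This follows from (3).

That ball has volume at most $(2\pi er^2/D)^{D/2}\le N^{D/2}e^{Cu}$. By statements 1 and 3, it contains a point $y_0$ with $|F(y_0)|\ge N^{-D/2}e^{-Cu}$.

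Let $\mathcal B$ be any ball of radius $2r$ whose center has norm at most $r$. We claim that $\mu*\chi>0$ on more than half of $\mathcal B$.

Suppose not. Since $y_0\in\mathcal B$, polar coordinates about $y_0$ give a boundary point $y_1$ for which
$$E=\{t\in[0,1]:(\mu*\chi)(y_0+t(y_1-y_0))=0\}$$
satisfies $\int_EDt^{D-1}dt\ge\frac12$. Thus $|E|\ge1/(2D)$. Apply (F3) to $\varphi(z)=F(y_0+z(y_1-y_0))/F(y_0)$. Statement 2 gives $M\le e^{Cu}$, and statement 1 bounds $\varphi$ on $E$. We obtain
$$1\le(CD)^{Cu}\,N^{D/2}e^{Cu}\,e^{-cN}.$$
This contradicts the hypothesis on $N$, and proves the claim.

Now let $\mu_1,\mu_2$ belong to the two halves, and apply the claim with centers $0$ and $Y$. Some $y$ then has both $(\mu_1*\chi)(y)>0$ and $(\mu_2*\chi)(Y-y)>0$. Each of $y$ and $Y-y$ lies within $\zeta/2$ of a signed sum of the corresponding half. Adding the two sums proves the lemma. ∎

### D. Theorem 1: Universality at a Fixed Path Vector

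Set
$$Q=e^\ell,\qquad\Gamma=(n/\delta)^2,\qquad p=2q+1,\qquad k=\lceil\sqrt q/\ell\rceil,\qquad\zeta=Q^{-C_*}.$$
Here $C_*\ge12$ is an absolute constant fixed below, and $\kappa$ is as in Lemma 1. Note that $\Gamma\le Q^2$ and $R=\Gamma^{7/2}$. By enlarging the constant in the theorem, we may assume that $n$ exceeds any given constant.

We first show that the network can run simple programs. We then write a program for the target.

A *program* acts on a vector $\psi$ of at most $p$ registers, initially $f$ of them. It consists of $d$ instructions and an output row $W_{\rm out}$ of norm at most $1/\Gamma$. There are three kinds of instruction.

- Move$(M)$ replaces $\psi$ by $M\psi$, where $\|M\|,\|M^{-1}\|\le1+\kappa$.
- Write$(W)$ appends $\rho(W\psi)$ to $\psi$, where $W$ has at most $k$ rows and $\|W\|_F\le1/\Gamma$.
- Drop deletes a prescribed set of registers.

The instruction before each Write, and the last instruction, must be the idle instruction Move$(I)$. Let $e_0=(1,0,\dots,0)$.

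**Lemma 3.** *Fix a program. With probability at least $1-\delta$ there are $\tau$, $\lambda'>0$ and functions $\psi_t(x)$, with $\psi_0=(1,x/R)$, that have the following properties.*

*Call step $t$ sound at $x$ if $\|\psi_{t-1}-e_0\|\le2/R$ and the registers it deletes, if any, have norm at most $\zeta$. Suppose steps $1,\dots,t$ are sound at $x$.*

1. *The vector $\psi_t$ is within $\Gamma^4\zeta$ of the result of applying instruction $t$ to $\psi_{t-1}$.*
2. *For a Move, this error is at most $\Gamma^4\zeta(1+\kappa)^{s-t}$, where $s$ is the time of the latest earlier Drop, or $0$ if there is none.*
3. *If $t=d$, then $|\lambda'\mathcal N_{w^\tau}(R,x)-W_{\rm out}\psi_d|\le\Gamma^4\zeta$.*

*Proof.* **Construction.** We build matrices $H_t$ with one column per register, and scales $\lambda_t$. Neither depends on $x$. Start from $H_0=I_f$ and $\lambda_0=R$. Write $G_t=H_t^\top H_t$, and let $\Pi_t$ project onto the orthogonal complement of the columns of $H_t$.

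If instruction $t$ is a Write, reserve the last neurons of layer $t$, one for each row of $W$. Call them *writers* and give them sign $+1$. All other hidden neurons are *carriers*. Let $A_t^{\rm w}$ consist of the rows of $A^{(t)}$ that feed the writers of layer $t+1$, and put $A_d^{\rm w}=A^{(d)}$. The construction through step $t$ will be measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by $A^{(0)},\dots,A^{(t-1)}$ and $A_t^{\rm w}$.

Let $a_i$ be the incoming weight vector of carrier $i$ in layer $t$. Given $\mathcal F_{t-1}$, the vectors
$$g_i=G_{t-1}^{-1/2}H_{t-1}^\top a_i$$
are independent standard Gaussians. Choose the slopes outside $I_2$ by Lemma 1, applied to the carriers with $G=G_{t-1}$.

If the next instruction is Write$(W)$, or if $t=d$ and $W=W_{\rm out}$, choose the slopes on $I_2$ to minimize
$$\Big\|\sum_i\sigma_ib_ig_i^\top-\Omega\,WG_{t-1}^{-1/2}\Big\|_F, \tag{5}$$
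where the $b_i$ are the columns of $A_t^{\rm w}$. Otherwise set those slopes to $1$. Give carrier $i$ the sign of $a_i^\top H_{t-1}e_0$ if $\sigma_i=1$, and the opposite sign if $\sigma_i=\beta$.

Let $Z_t=\sum_i\sigma_i^2\in[\Omega/2,\Omega]$. Let $P_t$ have row $\sigma_ia_i^\top/\sqrt{Z_t}$ at each carrier, and a zero row at each writer. Put
$$\tilde H_t=\frac{P_tH_{t-1}}{1+\kappa},\qquad\lambda_t=(1+\kappa)\sqrt{Z_t}\,\lambda_{t-1},\qquad\nu_t=\frac{(1+\kappa)\sqrt{Z_t}}\Omega\le1.$$
Define $H_t$ according to the instruction.

- For Move$(M)$, let $H_t=\tilde H_tM^{-1}$.
- For a Drop, delete the corresponding columns of $\tilde H_t$.
- For a Write, append to $\tilde H_t$ the coordinate vectors of the writers, each multiplied by $1/(\Omega\nu_{t-1}\nu_t)\in[\frac12,2]$.

These matrices have full column rank almost surely, since more than $p$ fixed carriers have slope $1$.

**Good events.** We claim that with probability at least $1-\delta$, the following hold at all times.

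- (E1) Both $\Phi(G_t)$ and $\Phi(\tilde H_t^\top\tilde H_t)$ are at most $\Gamma$.
- (E2) $\|P_t\Pi_{t-1}P_{t-1}\cdots P_{s+1}\Pi_s\|\le\Gamma$ for $s<t$.
- (E3) $\|A^{(t)}\|_F\le\Gamma$, and every carrier has $|a_i^\top H_{t-1}e_0|\ge\|H_{t-1}e_0\|/\Gamma$.
- (E4) The minimum of (5) is at most $\zeta$.

For (E1), note that $\tilde H_t^\top\tilde H_t=(1+\kappa)^{-2}G_{t-1}^{1/2}SG_{t-1}^{1/2}$, with $S$ as in Lemma 1. A Move multiplies $\Phi$ by at most $(1+\kappa)^2$. A Drop does not increase $\Phi$, by interlacing. A Write adds at most $5k$, since the new columns are orthogonal to each other and to the old ones.

Let $m_t$ be the expectation of $\Phi(G_t)$ restricted to the first $t$ events $\mathcal G$. Then
$$m_t\le(1+\kappa)^4\big((1-10\kappa)m_{t-1}+\sqrt p\big)+5k\le(1-\kappa)m_{t-1}+C\sqrt p .$$
Hence $m_t\le Cp$, and the same bound holds for $\tilde H_t$. So (E1) fails with probability at most $Cdp/\Gamma+de^{-c\Omega}$.

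For (E2), given $\mathcal F_{t-1}$, the vectors $\Pi_{t-1}a_i$ are independent of all the $g_i$ and $b_i$, and hence of the slopes. Every $\mathcal F_{t-1}$-measurable matrix $Y$ therefore satisfies
$$\mathbb E\big[\|P_t\Pi_{t-1}Y\|_F^2\mid\mathcal F_{t-1}\big]=\|\Pi_{t-1}Y\|_F^2 .$$
Each product in (E2) thus has mean squared Frobenius norm at most $\Omega$. So (E2) fails with probability at most $d^2\Omega/\Gamma^2$.

By Markov's inequality and the bound on the Gaussian density, (E3) fails with probability at most $2n^2/\Gamma^2+n/\Gamma$.

For (E4), write $\sigma_i=\frac{1+\beta}2+\frac{1-\beta}2s_i$ on $I_2$, with $s_i=\pm1$, and let $u_0=kp+2\ell$. By (3), the part of the sum in (5) not involving the $s_i$ has norm at most $C\sqrt{\Omega u_0}$, except with probability $3e^{-2\ell}$. On (E1) we also have $\|\Omega WG_{t-1}^{-1/2}\|_F\le\Omega/\sqrt\Gamma\le1$. Apply Lemma 2 to $I_2$, with $u$ a large constant multiple of $u_0$. Its hypothesis holds because
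$$u\ln(\Omega/\zeta)\le C(q^{3/2}+q\ell+\ell^2)\le C(q^{3/2}+\ell^3).$$
The additional failure probability is at most $Cde^{-2\ell}$. All the failure probabilities together are at most $C\delta/n\le\delta$.

**Execution.** Define $\psi_t(x)$ and $r_t(x)$ from the true activations (1) by
$$h^t/\lambda_t=H_t\psi_t+r_t,\qquad r_t=\Pi_th^t/\lambda_t .$$
We prove the lemma by induction on $t$, together with the bound $\|r_t\|\le2\Gamma^2\zeta\le1/R$. Initially $r_0=0$.

For a carrier of layer $t$, (E1) and (E3) give $|a_i^\top H_{t-1}e_0|\ge\Gamma^{-3/2}$. Soundness gives
$$\big|a_i^\top(h^{t-1}/\lambda_{t-1}-H_{t-1}e_0)\big|\le\Gamma(2\sqrt\Gamma+1)/R<\Gamma^{-3/2}.$$
So every carrier has its intended slope at $x$. It follows that
$$h^t/\lambda_t=H_t\psi_t^*+y_t+u_t,\qquad y_t=\frac{P_tr_{t-1}}{1+\kappa}, \tag{6}$$
where the other two terms are as follows.

- For a Move or a Drop, $\psi_t^*$ is the exact result of the instruction on $\psi_{t-1}$.
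- For a Write, $\psi_t^*$ is $\psi_{t-1}$ with $\rho\big(\nu_{t-1}A_{t-1}^{\rm w}(H_{t-1}\psi_{t-1}+r_{t-1})\big)$ appended.
- The vector $u_t$ vanishes except at a Drop. There it is the product of the deleted columns and the deleted registers, so $\|u_t\|\le\sqrt\Gamma\zeta$.

By (6), $r_t=\Pi_t(y_t+u_t)$. Unroll this recursion and use (E2) and $d\le\sqrt\Gamma$. This gives
$$\|y_t\|\le\Gamma^2\zeta\,(1+\kappa)^{s-t},$$
with $s$ the latest earlier Drop. The bound on $r_t$ follows. By (E1), we also have $\|\psi_t-\psi_t^*\|\le\sqrt\Gamma\,(\|y_t\|+\|u_t\|)$. This proves properties 1 and 2 for Moves and Drops.

At an idle step $t$ preceding a Write or the output,
$$\nu_tA_t^{\rm w}H_t=\Omega^{-1}\Big(\sum_i\sigma_ib_ig_i^\top\Big)G_{t-1}^{1/2}.$$
By (E4), this is within $\sqrt\Gamma\zeta$ of $W$. Hence $\nu_tA_t^{\rm w}(H_t\psi_t+r_t)$ is within $2\sqrt\Gamma\zeta+2\Gamma^3\zeta$ of $W\psi_t$. Since $\rho$ is 1-Lipschitz, property 1 holds for Writes as well. Property 3 holds with $\lambda'=\nu_d/\lambda_d$. ∎

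*Proof of Theorem 1.* Put $\alpha=Q^{-20}$. The program begins with $O(\ell/\kappa)$ Moves that shrink $(1,x/R)$ to $(1,\alpha x)$.

Each block $T_j$ then receives registers $(1,\alpha v)$. Write $U_j\bar v=b+U'v$. Let $\tilde V$ be $V_j$ with all singular values below $\alpha$ raised to $\alpha$. The block is executed in three stages.

1. *Evaluate.* Append $\alpha^2\rho(W_j\bar v)$, using $\lceil q/k\rceil$ Writes, each preceded by an idle step. Their rows are those of $W_j\operatorname{diag}(\alpha^2,\alpha I)$, padded with zeros. This matrix has Frobenius norm at most $\alpha K\le1/\Gamma$.

2. *Recombine.* Apply to the nonconstant registers the matrix
$$M=\begin{pmatrix}I&0\\U'&\tilde V/\alpha\end{pmatrix},\qquad\|M\|,\|M^{-1}\|\le Q^{22}.$$
To do so, take the polar decomposition $M=O\Sigma$. Apply $\Sigma$ as $O(\ell/\kappa)$ equal roots, and then apply $O$. Throughout, the norm of these registers is at most the larger of its initial and final values, since $t\mapsto\|\Sigma^t y\|^2$ is convex. One further Move, a shear, adds $\alpha b$ to the new registers.

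3. *Erase.* Multiply the old registers $\alpha v$ by $(1+\kappa)^{-1}$ for $t_*=\lceil\ln(2/\zeta)/\ln(1+\kappa)\rceil$ steps. Then Drop them.

Each block takes $O(\sqrt q\,\ell)$ instructions. Pad the program with idle steps to length $d$, and let $W_{\rm out}$ read the first nonconstant register with coefficient $1/\Gamma$.

Work on the event of Lemma 3 and fix $\|x\|\le1$. Let $v_j=T_j\circ\dots\circ T_1(x)$. Since $\|T_i(0)\|\le2K^2$, telescoping gives $\|v_j\|\le3LK^3$. Let $\alpha\hat v_j$ be the actual nonconstant registers after block $j$, where $j=0$ refers to the initial shrinking. We show by induction over the steps that every step is sound and that $\|\hat v_j-v_j\|\le Q^{-8}$. In particular, $\|\hat v_j\|\le Q^4$.

*Accuracy.* No instruction changes the constant register, so it stays within $d\Gamma^4\zeta$ of $1$. Any run of consecutive instructions inside one block is $Q^{23}$-Lipschitz. During block $j$, the registers therefore stay within $Q^{C'}\zeta$ of the exact run started from $(1,\alpha\hat v_{j-1})$. Here $C'$ is absolute and does not depend on $C_*$. For $C_*$ large enough,
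$$\|\hat v_j-T_j(\hat v_{j-1})\|\le Q^{C'}\zeta/\alpha+2\alpha Q^5\le Q^{-10},$$
and likewise $\|\hat v_0-x\|\le Q^{-10}$. Assumption 2 now gives $\|\hat v_j-v_j\|\le(L+1)KQ^{-10}\le Q^{-8}$.

*Soundness.* In the exact run, the nonconstant registers have norm at most $1/R$ during the initial shrinking, and at most $\alpha Q^7\le1/R$ afterwards. The errors are below $1/R$, which gives the first condition for soundness.

For the second condition, apply property 2 of Lemma 3 during the erasing stage. The errors decay at the same rate as the registers being erased. Those registers therefore end with norm at most
$$(1+\kappa)^{-t_*}(1+t_*\Gamma^4\zeta)\le\zeta .$$
This completes the induction.

Finally, take $\lambda=\Gamma\lambda'/\alpha$. For $C_*$ large enough, property 3 gives
$$|\lambda\mathcal N_{w^\tau}(R,x)-T(x)|\le Q^{-8}+2\Gamma^5\zeta/\alpha\le\varepsilon .$$
Neither the event, nor $\tau$, nor $\lambda$ depends on $x$. ∎

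### E. Theorem 2: Capacity and Optimality

Let $q\ge12$ and $L\ge10B$, and put $r=\lfloor q/6\rfloor$ and $L_0=\lfloor L/4\rfloor$. Consider the $m=r^2L_0B\ge cq^2LB$ points
$$(a,b,t,j)/(2qL),\qquad a,b\in[r],\quad t\in[L_0],\quad j\in[B],$$
in the unit ball of $\mathbb R^4$. We first show that every labeling of these points is realized with margin $\frac14$ by a target with $K=(qL2^B)^C$.

The second iterate of the tent map $y\mapsto1-|2y-1|$ sends each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. So for each $(a,b,t)$ there is a number $\vartheta_{abt}\in[0,1]$ with the following property. For every $j\in[B]$, its $2(j-1)$-th tent iterate lies in $[\frac34,1]$ if $(a,b,t,j)$ is labeled $+1$, and in $[0,\frac14]$ otherwise.

The first block outputs $t$, $j$, the one-hot vectors $\mathbf a,\mathbf b\in\mathbb R^r$ of $a$ and $b$, and three working coordinates $o=-\frac12$, $y=0$, $z=0$. Each one-hot coordinate takes three ReLUs. For each $t'\in[L_0]$, two blocks perform
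$$z\leftarrow|t-t'|,\qquad y\leftarrow y+\sum_{b'}\Big(\sum_{a'}\vartheta_{a'b't'}\mathbf a_{a'}+\mathbf b_{b'}-1-z\Big)_+ .$$
After these, $y=\vartheta_{abt}$. For each $j'\in[B]$, four blocks perform
$$z\leftarrow|j-j'|,\qquad o\leftarrow o+(y-z)_+,$$
followed by two applications of the tent map to $y$. The output $o$ then has the required sign and $|o|\ge\frac14$.

This uses at most $L$ blocks, and we pad with identities. In the middle stage, the index coordinates never change, and $y$ receives only increments that do not depend on $y$. Any run of the first $1+2L_0$ blocks is therefore $(qL)^C$-Lipschitz. Each of the next $4B$ blocks is $C$-Lipschitz. So $K=(qL2^B)^C$ is valid.

*(a)* Each labeling is realized by some $w^\tau$ with probability at least $\frac12$. The expected number of realized labelings is thus at least $2^{m-1}$. It is also at most $2^n$, so $n\ge m-1$.

*(b)* The upper bound follows from $|\mathcal H(w)|\le2^n$. For the lower bound, set all but five input coordinates to zero and take
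$$q=\lfloor c\,\Omega^{2/3}\rfloor,\quad B=\lceil\ln n\rceil,\quad L=\Big\lfloor\frac{c\,d}{\sqrt q\ln n}\Big\rfloor,\quad\varepsilon=\tfrac18,\quad\delta=\tfrac1n .$$
Then $\ell\le C\ln n$. The hypotheses ensure that $L\ge10B$ and that Theorem 1 applies. Moreover, $m\ge c\,q^{3/2}d\ge cn$.

Each labeling is realized in $\mathcal H(w)$ with probability at least $1-1/n$. By Markov's inequality, at least half of all labelings are realized with probability at least $1-2/n$. The Sauer–Shelah lemma then gives a shattered set of size at least $(m-1)/2$. ∎

### F. Theorem 3: The Width Threshold

*(a)* In every layer, choose the slopes by Lemma 1 with $p=f$, using slope $1$ on $I_2$. The pre-activations at $x$ are almost surely nonzero, so some $\tau$ realizes these slopes. After dividing by $\sqrt Z$ in each layer, the Gram matrix of the Jacobian evolves by $G\mapsto G^{1/2}SG^{1/2}$, starting from $I$. Restricted to the $d$ events $\mathcal G$, its final potential has expectation at most $Cf$. Since the condition number is at most $\Phi(G)/2$, Markov's inequality gives the claim.

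*(b)* We may assume $f\le\Omega$, since otherwise the rank is below $f$. Together with $\Omega\le cf^{3/2}$, this makes $f$ as large as we need.

Fix one of the $2^n$ sequences of slope matrices. We may assume that each has rank at least $f$. Put $k=\lfloor f/4\rfloor$, and let $b$ be the smallest nonzero number among $\beta^2$ and $1$.

Take QR decompositions layer by layer. By rotation invariance, the diagonal entries of the final triangular factor are $\prod_tr_{t,j}$, where $r_{t,1},\dots,r_{t,f}$ are the Gram–Schmidt lengths of $D_tg_1,\dots,D_tg_f$. The standard Gaussians $g_j$ are drawn independently for each layer. These diagonal entries lie between the extreme singular values, so
$$\operatorname{cond}^{2k}\ge e^X,\qquad X=\sum_{t=1}^d\sum_{j=1}^k\ln\frac{r_{t,j}^2}{r_{t,j+k}^2}.$$

Consider one layer, with slope matrix $D$ of rank $\Omega'\in[f,\Omega]$. For $j\le2k$, let $\Pi_j$ project onto the orthogonal complement of $Dg_1,\dots,Dg_{j-1}$ within the range of $D$. Then $r_j^2=g_j^\top D\Pi_jDg_j$. Its conditional mean $m_j=\operatorname{tr}(D^2\Pi_j)$ satisfies
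$$b\Omega'/2\le m_j\le\Omega',\qquad m_j-m_{j+k}\ge bk\quad(j\le k).$$
In particular, $m_{j+k}/m_j\le e^{-bk/\Omega'}$.

Let $N=\lfloor b\Omega'/2\rfloor\ge b\Omega'/4$ and $h=\lfloor b^2k/64\rfloor$, so that $1\le h\le N/4$. Conditionally on the past, $r_j^2/m_j$ is a weighted average of independent squared Gaussians, with weights at most $1/N$. The extreme points of this set of weights are uniform on $N$ coordinates. Since $y^{\pm h}$ is convex,
$$\mathbb E\big[(r_j^2/m_j)^{\pm h}\mid g_1,\dots,g_{j-1}\big]\le\mathbb E(\chi_N^2/N)^{\pm h}\le e^{4h^2/N}.$$
The last step uses the exact moments $\prod_{i<h}(1+2i/N)$ and $\prod_{i\le h}(1-2i/N)^{-1}$. Conditioning successively, we obtain
$$\mathbb E\prod_{j\le k}\Big(\frac{r_{j+k}^2}{r_j^2}\Big)^h\le\exp\Big(-\frac{hbk^2}{\Omega'}+\frac{8kh^2}N\Big)\le\exp\Big(-\frac{hbk^2}{2\Omega}\Big).$$

The layers are independent, so Markov's inequality gives
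$$\Pr\Big[X\le\frac{dbk^2}{4\Omega}\Big]\le\exp\Big(-\frac{dhbk^2}{4\Omega}\Big)\le4^{-d\Omega}.$$
The last inequality holds because $hk^2$ is of order $f^3$ and $\Omega\le cf^{3/2}$. A union bound over the $2^n$ sequences shows that, with probability at least $1-2^{-n}$, all of them have condition number at least $\exp(dbk/(8\Omega))$. Every pair $(\tau,x)$ produces one of these sequences. ∎
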